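# SEMI-LINEAR FEASIBLE SETS OF NORMAL PROBLEMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A problem with equality constraints $F(x)=0$ is normal if $F$ is metrically regular near every feasible point. We determine which closed semi-linear sets are feasible sets of normal problems with $m$ equations that are locally Lipschitz and definable in an o-minimal structure. The criterion is topological, and when it holds the equations can be chosen piecewise affine. In particular, three equations suffice for every closed semi-linear set of codimension at least four, while the set $\{x=0 \text{ or } y=0\}\subset\mathbb R^k\times\mathbb R^k$ can be described by such a normal system if and only if $k\ne3$. Deciding whether a semi-linear set with rational data has such a description is equivalent to Hilbert's tenth problem over $\mathbb Q$, already for compact sets in $\mathbb R^6$.

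**Key words:** *normal problem, feasible set, metric regularity, semi-linear set, open mapping, Hilbert's tenth problem*

**Mathematics Subject Classification:** *49J53, 90C30, 57Q99, 03C64, 03D35*

## 1 Introduction

Ioffe [9] proved that an optimization problem with locally Lipschitz definable data has finitely many critical values, provided it is *normal*: the constraint mapping must be metrically regular near each feasible point. Normality is a property of the way the constraints are written. The abnormal problem given as an example in [9] has linearly dependent linear equations, and it becomes normal once the redundant ones are deleted. One may therefore ask when abnormality is the fault of the feasible set itself. *Which sets can be described by a normal system of equations?*

For smooth equations the set has to be a submanifold with trivial normal bundle. Nonsmooth equations can do more: $|x+y|-|x-y|=0$ is a normal description of the coordinate cross. We answer the question for all closed semi-linear sets, that is, finite unions of convex polyhedra, with equations taken from the full class considered in [9].

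Roughly, the answer (Theorems 5.1 and 5.2) is this. A set described by $m$ equations has codimension at least $m$. For $m\ge2$ its part of codimension exactly $m$ must carry a cycle with nonzero coefficients, and the dual cohomology class must have zero square. Parts of higher codimension are forbidden if $m\le2$ and allowed if $m\ge3$. For $m\ge 2$ there are no other restrictions. Thus a segment has no normal description in $\mathbb R^4$, whereas in $\mathbb R^5$ every finite polygonal graph has one. For odd $m$ the condition on the square is a system of quadratic equations in rational unknowns. We show that an arbitrary polynomial equation can be encoded in it (Theorem 5.4). According to the recent preprints [3, 13], rational solvability of polynomial equations is undecidable. Granted this, no algorithm can tell whether a given polyhedron in $\mathbb R^6$ has a normal description.

The closest earlier work known to us concerns level sets of Lipschitz quotient mappings [2], which are globally Lipschitz and globally regular. Randrianantoanina [14] studied the real-valued case. Csörnyei [6] constructed such a mapping $\mathbb R^3\to\mathbb R^2$ vanishing on a plane, so even the bound on the dimension fails without definability. Jongen, Rückmann and Shikhman [11] studied the feasible sets of complementarity constraints under Mangasarian–Fromovitz conditions, and Lee and Pham [12] related openness of semi-algebraic mappings to their regularity. We know of no earlier criterion for a prescribed singular set to be a regular level set for general $m$.

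Several ideas are borrowed. The cone over the Hopf fibration is the classical open mapping with a point as a fiber [5]. Lemma 4.1 adapts to unequal dimensions Alexander's device [1] of replacing a simplex by its complement. Deformations to open mappings were obtained by Walsh [20] for continuous mappings and by Saeki [16] for smooth mappings to $S^2$. We need a relative piecewise linear version and prove it directly. Encoding Diophantine equations in mappings to even-dimensional spheres goes back to Čadek et al. [4], and was applied to robust solvability of equations by Franek and Krčál [8].

Two limitations should be stated. Inequality constraints are not treated. Also, our conditions are not sufficient for general semi-algebraic sets (Remark 3.3).

In §2 we collect facts on regularity, in §3 we derive the necessary conditions, and in §4 we construct open homogeneous mappings. The main theorems are in §5. All spaces carry the maximum norm, so that the closed balls $B(x,t)$ and the unit spheres $S^{c-1}\subset\mathbb R^c$ are polyhedra.

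## 2 Regularity and Openness

A continuous $F:\mathbb R^n\to\mathbb R^m$ is *regular near* $\bar x$ if there is an $r>0$ such that
$$B(F(x),rt)\subset F(B(x,t))\tag{2.1}$$
for all $x$ near $\bar x$ and all small $t>0$. The supremum $\operatorname{sur}F(\bar x)$ of such $r$ is lower semicontinuous in $\bar x$. By Milyutin's theorem (see [10]), adding a mapping with Lipschitz constant $\ell$ decreases it by at most $\ell$. If $F(\bar x)=0$, then (2.1) gives
$$r\,d(x,F^{-1}(0))\le\|F(x)\|\quad\text{near }\bar x.\tag{2.2}$$

A mapping is *open at* $x$ if it takes neighborhoods of $x$ to neighborhoods of the image of $x$. For this it suffices that its restriction to some set containing $x$ be open at $x$.

*Definable* refers to an arbitrary o-minimal structure on the real field [7]. A *semi-linear mapping* is a continuous piecewise affine mapping with finitely many pieces. On a compact polyhedron this is a PL mapping, and we refer to [15] for elementary PL topology. A positively homogeneous semi-linear mapping is called *conical*. A PL mapping on a subpolyhedron of $S^{c-1}$ extends to a conical mapping on the cone it generates.

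**Proposition 2.1.** (a) *A semi-linear $F:\mathbb R^n\to\mathbb R^m$ which is open at every point of an open set $U$ is regular near every point of $U$.*

(b) *Let a conical $H:\mathbb R^c\to\mathbb R^m$, $c\geq 1$, be open at every nonzero point. If $m=1$, assume that it takes both signs. Then $H$ is open at zero.*

*Proof.* (a) We have $F(x+h)=F(x)+F'(x;h)$ for small $h$, and there are finitely many different mappings $F'(x;\cdot)$. So there is an $r>0$ such that $F'(x;B(0,1))\supset B(0,2r)$ for all $x\in U$. Let $B(x,t)\subset U$ and $\|y-F(x)\|\le rt$. A minimizer $x'$ of $\|F(\cdot)-y\|+r\|\cdot-x\|$ lies in $B(x,t)$. If $F(x')\ne y$, then in a suitable direction the first term decreases at rate $2r$ while the second grows at rate at most $r$. Hence $F(x')=y$.

(b) The image of $H$ is a finite union of polyhedral cones, so it is closed. It becomes open when zero is removed. Therefore it is $\mathbb R^m$. It remains to note that a linear mapping takes a neighborhood of zero in a convex polyhedral cone onto a neighborhood of zero in the image of the cone. □

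A continuous mapping $S^{m-1}\to\mathbb R^m\setminus\{0\}$ is *essential* if it is not null-homotopic. This means nonzero degree if $m\ge2$, and values of opposite signs if $m=1$. The next fact is essentially known.

**Proposition 2.2.** *Let $H:\mathbb R^m\to\mathbb R^m$ be continuous, definable and open, with $H^{-1}(0)=\{0\}$. Then $H$ is essential on $S^{m-1}$.*

*Proof.* The case $m=1$ is clear. In general, the values with finite preimage are dense for dimension reasons, and the cardinalities of these preimages have a common bound $k$ [7]. If some value had $k+1$ preimages, then by openness so would all nearby values. Thus all fibers are finite. By the Černavskii–Väisälä theorem [19], the local degree of a continuous open mapping $\mathbb R^m\to\mathbb R^m$ with discrete fibers is everywhere positive or everywhere negative. □

## 3 The Problem and the Necessary Conditions

We consider the problem
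$$(\mathbf P)\qquad\text{minimize } f(x)\quad\text{s.t.}\quad F(x)=0,$$
where $F:\mathbb R^n\to\mathbb R^m$ and $m\ge1$.

**Definition 3.1.** $F$ is a *normal description* of $Z\subset\mathbb R^n$ *by $m$ equations* if it is locally Lipschitz and definable, $F^{-1}(0)=Z$, and $F$ is regular near every point of $Z$.

With such an $F$ and a locally Lipschitz $f$, every local solution $x$ of $(\mathbf P)$ satisfies $0\in\partial(f+y^*\circ F)(x)$ for some $y^*$. If $f$ is definable in the same structure, the problem has finitely many critical values [9, Theorems 3.1 and 5.1].

Let $Z$ be a nonempty closed semi-linear set. We call $z\in Z$ a *flat point of codimension $c$* if near $z$ the set coincides with an affine subspace of codimension $c$. Flat points are dense in $Z$. A *meridian* at such a point is a small $(c-1)$-sphere around $z$ in a complementary affine subspace.

**Theorem 3.2.** *If a nonempty closed semi-linear $Z\subset\mathbb R^n$ has a normal description by $m$ equations, then*

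(N1) *$\dim Z\le n-m$;*

(N2) *if $m\le2$, all flat points of $Z$ have codimension $m$;*

(N3) *there is a continuous $\varphi:\mathbb R^n\setminus Z\to\mathbb R^m\setminus\{0\}$ which is essential on the meridians at all flat points of codimension $m$.*

*Proof.* Let $F$ be the description. Take a flat point as the origin, so that $Z$ coincides near it with $E=\mathbb R^{n-c}\times\{0\}$. Let $e_1,\dots,e_{n-c}$ be a basis of $E$, and set
$$G_0(x)=\lim_{t\to+0}t^{-1}F(tx),\qquad G_i(x)=\lim_{\lambda\to\infty}G_{i-1}(x+\lambda e_i).$$
Each limit exists because a bounded definable function of one variable has one-sided limits. Convergence is locally uniform because the mappings have a common Lipschitz constant. By induction, every $G_i$ is Lipschitz, definable and positively homogeneous, vanishes on $E$, and is invariant under translations along $e_1,\dots,e_i$. Furthermore, $G_i$ satisfies (2.1) for all $x$ and $t$, by compactness of balls, and $\|G_i(x)\|\ge r\,d(x,E)$ by (2.2).

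Thus $G_{n-c}(s,y)=H(y)$, where $H:\mathbb R^c\to\mathbb R^m$ is Lipschitz, definable, homogeneous, open and surjective, with $H^{-1}(0)=\{0\}$. Since the mappings above converge uniformly on $\{0\}\times S^{c-1}$ and stay away from zero there, $H|_{S^{c-1}}$ is homotopic in $\mathbb R^m\setminus\{0\}$ to the restriction of $F$ to a meridian.

Surjectivity gives $c\ge m$, which is (N1). If $c=m$, Proposition 2.2 gives (N3) with $\varphi=F$. Finally, $H/\|H\|:S^{c-1}\to S^{m-1}$ is open and surjective. For $m=1<c$ this contradicts connectedness. For $m=2<c$ it would lift to an open real-valued function on the simply connected space $S^{c-1}$, which is impossible at a point of maximum. This proves (N2). □

**Remark 3.3.** For semi-algebraic sets there are also metric obstructions. The cusp $\{y^2=x^3\}$ is carried onto a line by a homeomorphism of the plane, but it has no normal description. Indeed, after straightening the curve near a smooth point, the proof above gives $m=1$. The mapping $G_0$ at the origin would then be an open function vanishing exactly on a half-line. But such a function cannot change sign.

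## 4 Open Conical Mappings

Let $T\subset\mathbb R^c$ be the cone generated by a basis, and let $A:\mathbb R^c\to\mathbb R^m$ be linear. We call $(T,A)$ *admissible* if $A$ has no zeros in $T\setminus\{0\}$ and maps the span of every facet of $T$ onto $\mathbb R^m$. Admissible pairs exist whenever $c>m$.

**Lemma 4.1.** *Let $c>m\ge3$ and let $(T,A)$ be admissible. Then there is a conical $G:T\to\mathbb R^m$ such that*

(a) *$G=A$ on $\partial T$, and $G^{-1}(0)=\{0\}$;*

(b) *$G$, as a mapping on $T$, is open at every nonzero point, boundary points included;*

(c) *on $T\cap S^{c-1}$, the mappings $G$ and $A$ are homotopic in $\mathbb R^m\setminus\{0\}$ relative to the boundary.*

*Proof.* Call a conical $h:\mathbb R^c\to\mathbb R^m$ a *model* if it is open and $h^{-1}(0)=\{0\}$. Write $T^*$ for the closure of $\mathbb R^c\setminus T$.

*Step 1. After linear changes of variables in the source and target, any model coincides with $A$ near $T\setminus\{0\}$. Its restriction to $T^*$ is then open at every nonzero point.*

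The cone $A(T)$ is pointed. So there are coordinates $(r,v,w)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{c-m}$ in which $A(r,v,w)=(r,v)$ and $r>0$ on $T\setminus\{0\}$. Near some nonzero point $h$ is a linear surjection. We may therefore arrange that $h=A$ near $(1,0,0)$, and hence on a cone $\|(v,w)\|<\delta r$. Stretching $(v,w)$ in the source and $v$ in the target by the same factor makes $\delta$ as large as we wish.

If $y\in\partial T\setminus\{0\}$, then $T^*$ contains the span of a facet through $y$. On this span $h$ coincides near $y$ with a linear surjection, which gives the second assertion.

*Step 2. There is a model which is null-homotopic as a mapping $\mathbb R^c\setminus\{0\}\to\mathbb R^m\setminus\{0\}$.*

Let $\eta:\mathbb R^4\to\mathbb R^3$ be the conical extension of a PL Hopf fibration $S^3\to S^2$. Then $h_0=\eta\times\mathrm{id}:\mathbb R^{m+1}\to\mathbb R^m$ is a model. Apply Step 1 to $h_0$ and some admissible pair $(T_0,A_0)$ in $\mathbb R^{m+1}$. Choose the last coordinate axis through the interior of $T_0$. Then $T_0^*=\{(x,t):t\le\nu_0(x)\}$ with $\nu_0$ conical. The mapping
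$$q:\mathbb R^m\times\mathbb R^{c-m}\to T_0^*,\qquad q(x,z)=(x,\nu_0(x)-\|z\|)$$
is open and vanishes only at zero. By Step 1 and Proposition 2.1(b), $h=h_0\circ q$ is a model. It is null-homotopic because $T_0^*\setminus\{0\}$ is contractible.

*Step 3.* Apply Step 1 to this $h$ and the given pair. As above, write $T=\{(x,t):t\ge\nu(x)\}$. Then $J(x,t)=(x,2\nu(x)-t)$ is a conical homeomorphism of $T$ onto $T^*$ fixing $\partial T$. The mapping $G=h\circ J$ satisfies (a) and (b). On two copies of the disc $T\cap S^{c-1}$ glued along their boundaries, $A=h|_T$ and $G$ define a mapping of a sphere. It factors through $h$ and so is null-homotopic, which is (c). □

**Proposition 4.2.** *Let $H:\mathbb R^c\to\mathbb R^m$ be conical, $C=H^{-1}(0)$ and $S=S^{c-1}$. Suppose that $H$ is open at all points of a neighborhood of $C\setminus\{0\}$, and that one of the following holds:*

(i) *$c=m$, $C=\{0\}$, and $H$ is essential on $S$;*

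(ii) *$c>m\ge3$;*

(iii) *$c>m$, $m\le2$, and $C\ne\{0\}$.*

*Then there are an open conical $H':\mathbb R^c\to\mathbb R^m$, a compact polyhedral neighborhood $N$ of $C\cap S$ in $S$ (possibly empty if $C=\{0\}$), and a homotopy from $H|_S$ to $H'|_S$ which is constant on $N$ and has no zeros outside $C$.*

*Proof.* If $m=1$, take $H'=H$. It takes both signs, and by homogeneity it is open wherever it does not vanish, so Proposition 2.1(b) applies. Let $m\ge2$. By the same proposition we need only obtain openness at the points of $S$. Put $S_\delta=\{y\in S:\|H(y)\|\le\delta\}$.

*Case (i).* Take a PL covering $S^1\to S^1$ of the same degree as $H$. Let $H'$ be the product of its conical extension with the identity of $\mathbb R^{m-2}$. Hopf's degree theorem gives the homotopy.

*Case (ii).* Choose $\delta>0$ so that $H$ is open on a neighborhood of $S_{2\delta}$, and put $N=S_\delta$. By Proposition 2.1(a) and compactness, $\operatorname{sur}H$ is bounded away from zero on $S_{2\delta}$. Triangulate $S$ so that $H$ is affine on simplices and $S_\delta,S_{2\delta}$ are subcomplexes.

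Perturb the values of $H$ at the vertices outside $N$ so that any $m$ of the new values are linearly independent. Let $H_1$ be the resulting conical mapping. If the perturbation is small, the linear homotopy from $H$ to $H_1$ has no new zeros, and $H_1$ is regular near the points of $S_{2\delta}$ by Milyutin's theorem.

A $(c-1)$-simplex not contained in $S_{2\delta}$ lies in $\{\|H\|\ge2\delta\}$, so it does not meet $N$. Each of its facets has $c-1\ge m$ vertices. Hence the cone $T$ over this simplex and the linear mapping $H_1|_T$ form an admissible pair. On every such $T$ replace $H_1$ by the mapping of Lemma 4.1. The result $H'$ is open at all nonzero points of these closed cones. Any other point of $S$ lies in $S_{2\delta}$, and $H'=H_1$ near it. Lemma 4.1(c) gives the homotopy.

*Case (iii), $m=2$.* Every linear piece of $H$ active near a point $z\in C\cap S$ is surjective and vanishes at $z$. It follows, first, that $C\cap S$ has codimension at least two in $S$. Second, for $y$ near $z$ and small $t$,
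$$H(y+tz)=H(y),\qquad\|y+tz\|=\|y\|+t.$$
So the restriction $H|_S$ is open near $z$. Take $\delta$ so small that $H|_S$ is open at all points of $N=S_\delta$ and $N$ is a regular neighborhood of $C\cap S$. Then $M=\{y\in S:\|H(y)\|\ge\delta\}$ is a compact connected PL manifold of dimension at least two with nonempty boundary. Moreover, $H$ restricts to an open mapping of $\partial M$ to the circle $\delta S^1$.

Fix a periodic PL covering $\omega:\mathbb R\to\delta S^1$. On any simplex in $M$ we can write $\delta H/\|H\|=\omega\circ\theta$, with $\theta$ continuous and unique up to a period. Triangulate $M$ so that $\partial M$ is a full subcomplex and $\theta$ is affine on its simplices. Vertices outside $\partial M$ will be called *inner*.

Let $\xi$ be a function on the vertices which vanishes on $\partial M$. On each simplex let $\theta_\xi$ be the affine function with values $\theta+\xi$ at the vertices. Define $H'=\omega\circ\theta_\xi$ on $M$ and $H'=H$ on $N$. This is a well-defined PL mapping, homotopic to $H$ as required. Its conical extension is open at the points of $N$, including those of $\partial M$. It will be open on $M\setminus\partial M$ as soon as $\theta_\xi$ has no local extrema there, strict or not.

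The increment of $\theta_\xi$ along an oriented edge is well defined. It suffices to arrange two things: every inner vertex has outgoing edges with increments of both signs, and no edge with an inner endpoint has zero increment. The second is achieved by a small perturbation of $\xi$ once the first holds.

For the first we use an ear decomposition. We build a growing set $V$ of inner vertices, each having edges of both signs leading to $V\cup\partial M$. Since $H|_{\partial M}$ is open, some edge $ab\subset\partial M$ has nonzero increment. It lies in a triangle $abv$ with $v$ inner. Choose $\xi(v)$ so that the increments along $av$ and $vb$ are equal, and start with $V=\{v\}$.

The inner vertices span a connected subcomplex, since it is a deformation retract of $M\setminus\partial M$. So if $V$ does not yet contain them all, there is an edge $wv_1$ with $w\in V$ and $v_1\notin V$ inner. The link of $w$ is connected, so deleting $w$ does not disconnect the edge graph of $M$. Hence there is a simple path $w,v_1,\dots,v_k,w'$ with all $v_i$ inner and outside $V$, and with $w'\in V\cup\partial M$, $w'\ne w$. Change $\xi(w)$ slightly, keeping the signs already obtained, so that the total increment along the path is nonzero. Then choose the $\xi(v_i)$ to make all increments along the path equal, and add the $v_i$ to $V$. After finitely many steps $V$ contains every inner vertex. □

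## 5 Main Theorems

We can now reverse Theorem 3.2.

**Theorem 5.1.** *Let $Z\subset\mathbb R^n$ be a nonempty closed semi-linear set and let $m\ge1$. The following are equivalent:*

(a) *$Z$ has a normal description by $m$ equations;*

(b) *$Z$ has a semi-linear normal description by $m$ equations;*

(c) *conditions* (N1)–(N3) *hold.*

*Proof.* Only (c)⇒(b) remains to be proved.

*Step 1. A semi-linear mapping with the right zeros.* Let $\hat Z\subset\mathbb R^n\times\mathbb R_+$ be the union of $\mathbb R^n\times\{0\}$ and the cone generated by $Z\times\{1\}$. It is closed and semi-linear. Outside it put $\hat\varphi(x,t)=\varphi(x/t)$.

Triangulate the upper half of $S^n$ so that its intersection with $\hat Z$ is a full subcomplex, and let $K$ be the subcomplex spanned by the other vertices. Let $\pi$ be linear on the cone over each simplex, fix the vertices of $K$, and send the remaining vertices to zero. Then $\pi$ vanishes exactly on $\hat Z$. For $p\notin\hat Z$, the segment from $p$ to $\pi(p)$ avoids $\hat Z$.

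Let $\psi$ be the conical extension of a close PL approximation of $\hat\varphi|_K$. The mapping $F_0(x)=\psi(\pi(x,1))$ is semi-linear and vanishes exactly on $Z$. Outside $Z$ it is homotopic to $\varphi$ in $\mathbb R^m\setminus\{0\}$, so it is essential on the meridians in (N3).

*Step 2. The transversal mapping.* Let $F$ be semi-linear with $F^{-1}(0)=Z$; initially $F=F_0$. Call $z\in Z$ *bad* if $F$ is not open on any neighborhood of $z$. Decompose $\mathbb R^n$ into the relatively open cells of a finite hyperplane arrangement, so that $F$ is affine on each cell and $Z$ is a union of cells. The bad points form a closed union of cells. Suppose it is nonempty and has dimension $j$. We shall lower this dimension.

Let $\sigma$ be a bad $j$-cell, and put $c=n-j$. By (N1), $c\ge m$. Choose affine coordinates $(s,y)\in\mathbb R^j\times\mathbb R^c$ in which $\sigma$ is open in $\mathbb R^j\times\{0\}$. Every affine piece of $F$ adjacent to $\sigma$ vanishes on $\sigma$. Therefore
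$$F(s,y)=H(y)\quad\text{on }U,\tag{5.1}$$
where $H$ is conical and $U$ is an open semi-linear set meeting $\mathbb R^j\times\{0\}$ exactly in $\sigma$.

Put $C=H^{-1}(0)$. Since no cell of dimension greater than $j$ is bad, $H$ is open near $C\setminus\{0\}$. If $c=m$, then $C=\{0\}$ by (N1), and $H$ is essential by Step 1; this case occurs only in the first round, when $F=F_0$ near $\sigma$. If $c>m$ and $m\le2$, then $C\ne\{0\}$ by (N2). Thus Proposition 4.2 always applies.

*Step 3. The correction.* Parametrize the homotopy of Proposition 4.2 by $[1,2]$. Approximate it by a PL mapping without changing it on $N\times[1,2]$ or at the two ends. A close approximation has no new zeros. Extending by homogeneity, we get a conical $\Theta:\mathbb R^c\times\mathbb R_+\to\mathbb R^m$ with zero set $C\times\mathbb R_+$ such that
$$\Theta(y,r)=\begin{cases}H(y),&\text{if } r\le\|y\|\text{ or }y\in\mathbb R_+N,\\ H'(y),&\text{if } r\ge2\|y\|.\end{cases}$$
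Set
$$\rho(s)=\tfrac12\min\{1,\,d((s,0),\mathbb R^n\setminus U)\},\qquad D=\{(s,y):(s,0)\in\bar\sigma,\ \|y\|\le\rho(s)\}.$$
Define $\tilde F(s,y)=\Theta(y,\rho(s))$ on $D$ and $\tilde F=F$ elsewhere. By (5.1) the two definitions agree on the boundary of $D$. So $\tilde F$ is semi-linear, and its zero set is $Z$.

Near every point of $\sigma$ we have $\tilde F(s,y)=H'(y)$, so these points are no longer bad. Near every point of $Z\setminus\bar\sigma$ we have $\tilde F=F$: either the point is outside the closed set $D$, or its $y$-component is interior to $\mathbb R_+N$. The points of $\bar\sigma\setminus\sigma$ were bad already. Hence no new bad points appear.

For the other bad $j$-cells, (5.1) remains valid after $D$ is removed from the corresponding neighborhoods. We can therefore treat them one after another, which lowers the dimension of the bad set. We then choose a new arrangement and repeat. After finitely many rounds there are no bad points, and Proposition 2.1(a) completes the proof. □

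For $m=1$, condition (N3) asks for signs on the components of $\mathbb R^n\setminus Z$ which differ on the two sides of every $(n-1)$-dimensional face. For $m\ge2$ it can be put in algebraic form. Under (N1), Alexander duality identifies $H^{m-1}(\mathbb R^n\setminus Z;\mathbb Q)$ with the space of rational $(n-m)$-cycles in $Z$ (locally finite cycles, if $Z$ is unbounded). The value of a class on a meridian is, up to sign, the coefficient of the corresponding face.

**Theorem 5.2.** *Let $m\ge2$. A nonempty closed semi-linear $Z\subset\mathbb R^n$ has a normal description by $m$ equations if and only if* (N1) *and* (N2) *hold and there is a class $u\in H^{m-1}(\mathbb R^n\setminus Z;\mathbb Q)$ which is nonzero on every $(m-1)$-dimensional meridian and satisfies $u^2=0$. The last equality is automatic if $m$ is even or $n<2m-1$.*

*Proof.* Given $\varphi$ as in (N3), take for $u$ the pull-back of the generator. The converse follows from a classical fact going back to Serre [17]: if $X$ has the homotopy type of a finite complex and $u\in H^k(X;\mathbb Q)$ satisfies $u^2=0$, then a nonzero multiple of $u$ is the pull-back of the generator under a mapping $X\to S^k$. (In the language of [18], the rationalized sphere is $K(\mathbb Q,k)$ for odd $k$, and the homotopy fiber of the squaring map $K(\mathbb Q,k)\to K(\mathbb Q,2k)$ for even $k$. It is also a mapping telescope of spheres, and a finite complex maps into a finite stage.)

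If $m$ is even, $u$ has odd degree, so $u^2=0$. In general $u^2$ is dual to a homology class of dimension $n-2m+1$, which gives the last assertion. □

**Corollary 5.3.** (a) *Every nonempty closed semi-linear set of codimension at least four has a semi-linear normal description by three equations, and no normal description by fewer.*

(b) *A nonempty finite polygonal graph without isolated vertices in $\mathbb R^3$ or $\mathbb R^4$ has a normal description if and only if each of its edges lies on a cycle.*

(c) *The set $Z_k=\{(x,y)\in\mathbb R^k\times\mathbb R^k: x=0\text{ or }y=0\}$ has a normal description if and only if $k\ne3$. It has one by $k$ equations if and only if $k=1$ or $k$ is even.*

*Proof.* (a) For $m=3$ take $\varphi$ constant. Condition (N2) excludes $m\le2$.

(b) By (N1) and (N2), only $m=n-1$ is possible, and then $u^2=0$ automatically. A rational $1$-cycle with no zero coefficients exists exactly when every edge lies on a cycle of the graph.

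(c) The case $k=1$ was given in the introduction. For $k\ge2$ the complement of $Z_k$ is homotopy equivalent to $S^{k-1}\times S^{k-1}$, and the two factors are the meridians. For $m=k$ we need $u=a\alpha+b\beta$ with $ab\ne0$, where $\alpha,\beta$ are the generators. Then $u^2=0$ for even $k$, while $u^2=2ab\,\alpha\beta\ne0$ for odd $k$. For $k=3$, conditions (N1) and (N2) exclude all other $m$. For $k\ge4$ apply (a). □

By (b), the bound on the codimension in (a) is sharp. The obstruction in (c) is one quadratic expression in the coefficients of a cycle, and it is natural to ask how complicated such obstructions can be. Call a closed semi-linear set *rational* if it is given as a finite union of polyhedra defined by inequalities with rational coefficients.

**Theorem 5.4.** *Each of the following decision problems is algorithmically reducible to each of the others:*

(a) *does a given rational closed semi-linear set have a normal description?*

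(b) *does a given rational compact semi-linear subset of $\mathbb R^6$ have a normal description?*

(c) *does a given polynomial with integer coefficients have a rational zero?*

*Proof.* Problem (b) is a special case of (a). To reduce (a) to (c), note that only $m\le n$ has to be considered. Conditions (N1), (N2), and (N3) for $m=1$, are decidable. The rational cohomology ring of the complement and the classes of the meridians can be computed from a triangulation. So for each $m\ge2$, Theorem 5.2 gives a finite system of quadratic equations and conditions $\ell(u)\ne0$, with $\ell$ linear. Replace each of the latter by $t\,\ell(u)=1$ with a new unknown $t$, add the squares of the equations, and multiply over the admissible $m$. This gives one polynomial equation.

It remains to reduce (c) to (b). All homology and cohomology below is rational.

*Step 1. A normal form.* Introducing new unknowns, replace the given equation by a system of degree at most two in unknowns $x_i$. Every rational number is a sum of two nonzero ones. So the substitution $x_i=(a_i+a_i')/a_0$ gives an equivalent homogeneous quadratic system in nonzero unknowns. For each unknown $a$ add nonzero unknowns $b,t$ and the equation $ta=tb$, and replace $a^2$ by $ab$. The question now has the following form: given $p\ge2$ and a subspace $W\subset\mathbb Q^{p(p-1)/2}$, are there
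$$a_1,\dots,a_p\in\mathbb Q\setminus\{0\}\quad\text{with}\quad(a_ia_j)_{i<j}\in W\,?\tag{5.2}$$

*Step 2. The unknowns.* Take $p$ pairwise transversal three-dimensional subspaces of $\mathbb R^6$, and in each a $3$-simplex with zero in its relative interior. Complete each to a $4$-simplex and move all vertices slightly to rational points in general position. The boundaries $\Sigma_1,\dots,\Sigma_p$ of these simplices are $3$-spheres. Any two meet in a nonempty finite set, transversally and at interior points of facets, and no three have a common point. Put $Z_0=\bigcup\Sigma_i$. This set is connected.

Let $u_i\in H^2(\mathbb R^6\setminus Z_0)$ be dual to $[\Sigma_i]$. These classes form a basis. Since $u_i$ comes from $\mathbb R^6\setminus\Sigma_i$ and $H^4(\mathbb R^6\setminus\Sigma_i)\cong H_1(\Sigma_i)=0$, we have $u_i^2=0$.

Near a point of $\Sigma_i\cap\Sigma_j$ the complement contains a small $S^2\times S^2$. On it $u_i$ and $u_j$ restrict to the two generators, and the other $u_k$ vanish. Hence the products $u_iu_j$, $i<j$, are linearly independent. Let
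$$\gamma:\mathbb Q^{p(p-1)/2}\to H_1(Z_0)$$
send $w$ to the Alexander dual of $\sum w_{ij}u_iu_j$. This linear mapping is injective and computable.

*Step 3. The equations.* Triangulate $Z_0$ with rational vertices. For each vector $w$ of a basis of $W$, find a closed edge path $v_1\dots v_k$ representing a nonzero multiple of $\gamma(w)$. Attach a $2$-cell along it by adding new vertices $b_1,\dots,b_k,o$ and the triangles
$$v_iv_{i+1}b_i,\qquad v_{i+1}b_ib_{i+1},\qquad o\,b_ib_{i+1}\qquad(i\bmod k).$$

Place the new vertices one at a time at rational points of $\mathbb R^6$, each outside all affine subspaces spanned by at most six earlier vertices. This embeds the enlarged complex. Indeed, a new simplex and any other simplex have at most seven vertices together, so an affine dependence among these involves no new vertex. Two representations of a common point thus have the same coefficients at the new vertices. Their remaining parts are supported on simplices of $Z_0$, so they coincide too.

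Let $Z$ be the resulting compact polyhedron. Then
$$H_3(Z)=H_3(Z_0),\qquad H_1(Z)=H_1(Z_0)/\gamma(W).$$
Under Alexander duality, restriction from $\mathbb R^6\setminus Z_0$ to $\mathbb R^6\setminus Z$ corresponds to the inclusion $Z_0\subset Z$. So every class in $H^2(\mathbb R^6\setminus Z)$ has the form $u=\sum a_iu_i$. It is nonzero on all two-dimensional meridians if and only if all $a_i\ne0$. Its square $2\sum_{i<j}a_ia_ju_iu_j$ vanishes if and only if $(a_ia_j)_{i<j}\in W$.

Since $\dim Z=3$, conditions (N1) and (N2) hold exactly for $m=3$. By Theorem 5.2, $Z$ has a normal description if and only if (5.2) is solvable. □

Theorem 5.4 is unconditional. Problem (c) is Hilbert's tenth problem over $\mathbb Q$, so its negative solution in the preprints [3, 13] makes (a) and (b) undecidable as well. In contrast, if an even number of equations is prescribed, Theorem 5.2 reduces the question to linear algebra.
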